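# Multi-Virus Spread with a Shared Resource: Competitive Exclusion Can Fail in a Single Population

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study competing viruses in one well-mixed population that uses a shared resource. Infection is by mass action, cross-immunity is complete, parameters are constant, and the resource is a linear network of compartments. The competitive exclusion principle predicts that only the virus with the largest reproduction number survives. We prove this prediction when all viruses have the same healing rate. With two healing rates it is false. For suitable resource networks, i) any sufficiently large number of viruses coexist on a stable limit cycle; and ii) with the help of a fixed number of additional viruses, the infection levels approximate any prescribed Lotka–Volterra system on a trapping region. Moreover, iii) the limit cycle can eradicate a further virus whose reproduction number is strictly the largest, so that using a virus as a vaccine can fail. These phenomena occur on open sets of parameters and initial states. The examples need many viruses, many compartments and large reproduction numbers, and we give no explicit bounds on them.

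## I. Introduction

In 1854 John Snow traced a cholera outbreak in London to a single water pump. Susceptible-infected-water-susceptible (SIWS) models describe this route of infection by coupling a population to a contaminated resource. Janson, Gracy, Paré, Sandberg and Johansson [1] introduced such a model for competing viruses. For two viruses they gave conditions for coexistence and for exclusion, and they proposed using a dominant benign virus to eradicate a malignant one. Their resource has one compartment. It was extended to a network of compartments in [2], [3].

Coexistence in [1] relies on differences between subpopulations. In a single population one expects the principle of Bremermann and Thieme [4]: the virus with the largest reproduction number eradicates all others. This has been proved with environmental transmission and infection age [5], for renewal models [6], and for classes of staged strains [7]. In those models, recovered individuals do not become susceptible again. For an SIS network model with infection age, [8] proves exclusion under a homogeneous recovery rate. The monotonicity arguments available for two viruses do not extend to three [9].

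Oscillations are known to permit coexistence when growth is nonlinear in a resource [10], and host age structure can also permit it [11]. A counterexample to exclusion in the chemostat with unequal removal rates appeared recently [12]. The model considered here has identical hosts and bilinear incidence, and a single virus always converges to an equilibrium [2]. To our knowledge, it was not known whether a shared resource alone can defeat exclusion in this setting. We show that it can.

### Paper Contributions

(i) With one common healing rate, exclusion holds for every resource network and every number of viruses; see Theorem 1.

(ii) With two healing rates and a suitable resource network, any sufficiently large number of viruses coexist on a stable limit cycle; see Theorem 2.

(iii) Such systems approximate every Lotka–Volterra system on a trapping region, whatever the signs of its interactions; see Theorem 3. This is in the spirit of Smale's theorem on competing species [13]. Here, however, the nonlinearity is fixed and the viruses interact only through one scalar, the susceptible fraction.

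(iv) The virus with the largest reproduction number can be eradicated by weaker ones, from an open set of initial states; see Theorem 4.

### Paper Outline

Section II states the model and the problems, and Section III collects tools. Sections IV and V treat exclusion and coexistence. Section VI concerns mitigation, and Section VII concludes. The longer proofs are in the Appendix.

### Notations

We write $[m]=\{1,\dots,m\}$, and $x\gg0$ if all entries of $x$ are positive. A matrix is Metzler if its off-diagonal entries are nonnegative. For a function on $\mathbb T=\mathbb R/2\pi\mathbb Z$ or on $\mathbb T^2$, $\langle f\rangle$ is its mean and $\hat f_j$ its $j$th Fourier coefficient. Convolution is normalized by $\widehat{(f*g)}_j=\hat f_j\hat g_j$. A *polynomial* on these spaces is a real trigonometric polynomial, and *positive* means strictly positive everywhere. Symbols introduced inside a proof are local to it.

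## II. Problem Formulation

### A. The single-population SIWS model

Let $p^k$ be the fraction of the population infected by virus $k\in[m]$. Let $z^k\in\mathbb R^q$ hold its concentrations in the $q$ compartments of the resource. The dynamics are

$$
\dot p^k=-\delta^kp^k+s\,(\beta^kp^k+b^kz^k),\qquad \dot z^k=A^kz^k+c^kp^k,\qquad s=1-\sum_{l=1}^mp^l. \tag{1}
$$

Here $\delta^k$ is the healing rate and $\beta^k$ the direct infection rate. The row $b^k$ describes exposure, the column $c^k$ shedding, and the matrix $A^k$ flow and decay. This is the continuous-time model of [2], [3] with one population node. For $q=1$ it is the one-node case of [1]. The reproduction number of virus $k$ is

$$R^k=\big(\beta^k-b^k(A^k)^{-1}c^k\big)/\delta^k .$$

If virus $k$ is present at an equilibrium, then $s=1/R^k$. Viruses with distinct reproduction numbers therefore have no coexisting equilibrium.

### B. Problem Statements

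(i) Under what conditions does the largest reproduction number win?

(ii) Can viruses with distinct reproduction numbers coexist stably?

(iii) How complex can their dynamics be?

(iv) Does a dominant benign virus always act as a vaccine?

### C. Positivity assumptions

**Assumption 1.** For each $k$, $\delta^k>0$ and $\beta^k,b^k,c^k\ge0$. The matrix $A^k$ is Metzler with negative column sums, and $\begin{bmatrix}\beta^k&b^k\\c^k&A^k\end{bmatrix}$ is irreducible. ■

Write $y^k=(p^k,z^k)$. The set $\mathcal D=\{y\ge0:\sum_kp^k\le1\}$ is positively invariant, and trajectories in it are bounded. For $t>0$ we have $s(t)>0$, and $y^k(t)\gg0$ unless $y^k(0)=0$. An *attractor* is an asymptotically stable compact invariant set.

## III. Preliminaries

**Lemma 1** ([14])**.** Let $K(t)=\sum_ja_je^{\lambda_jt}$ be a finite sum with $\operatorname{Re}\lambda_j<0$. Suppose that $K(t)>0$ for $t\ge0$ and that exactly one exponent has maximal real part. Then $K(t)=be^{At}c$, where $b,c\ge0$ and $A$ is Metzler with nonpositive column sums. ■

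Closeness of systems and manifolds is meant in $C^\ell$ on compact sets, for a fixed large $\ell$.

**Lemma 2** ([15], [16])**.**

(i) Suppose that a compact invariant manifold of a flow or diffeomorphism has normal contraction rates exceeding $\ell$ times its tangential rates. Then every close system has a close, locally unique, attracting invariant manifold.

(ii) Let $\dot x=f(x,y,\tau)$, $\tau^2\dot y=g(x,y,\tau)$ be smooth. Suppose that $g(x,y_0(x),0)=0$, with $\partial_yg$ Hurwitz there, for $x$ in a compact set. For small $\tau>0$ there is an attracting, locally invariant manifold close to the graph of $y_0$. The dynamics on it are close to $\dot x=f(x,y_0(x),0)$. ■

As usual, (i) is applied to manifolds with boundary after a cut-off outside the region of interest.

In the next lemma, $x$ is a finite list of Fourier coefficients of real functions.

**Lemma 3.** Let $P$ be $C^1$ near $x^0$, with $x^0_i=\kappa^0_iP_i(x^0)$ for all $i$. Let continuous maps $P^{(n)}$ converge uniformly to $P$ near $x^0$. Then any neighborhood of $(x^0,\kappa^0)$ contains, for large $n$, a solution $(x,\kappa)$ of $x_i=\kappa_iP^{(n)}_i(x)$. ■

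*Proof:* Let $Z=\{i:P_i(x^0)=0\}$. Changing $\kappa^0_Z$ does not affect the equations at $x^0$. Multiply it by a real number near $1$ so that $I-\operatorname{diag}(\kappa_Z)\partial_{x_Z}P_Z(x^0)$ is invertible. Keep $x_i=x_i^0$ for $i\notin Z$. The equations indexed by $Z$ have a nondegenerate solution, which persists by degree theory. For $i\notin Z$, set $\kappa_i=x_i/P_i^{(n)}(x)$. □

The last lemma is a variant of structural controllability [17].

**Lemma 4.** For complex matrices $J,B$, draw an edge $i'\to i$ if $J_{ii'}\ne0$. Draw an edge from the input to $i$ if row $i$ of $B$ is nonzero. Suppose that every index is reachable from the input. Then, for diagonal $\Omega$ outside a proper algebraic set, every nonzero eigenvalue of $\Omega J$ is controllable from $\Omega B$. The dual statement holds for observability. ■

*Proof:* We may assume $\Omega$ invertible. An uncontrollable $\lambda\ne0$ gives a row $v\neq0$ with $vJ=\lambda v\Omega^{-1}$ and $vB=0$. Let $S$ be the support of $v$. Some edge enters $S$. Hence the conditions $vB=0$ and $(vJ)_{i}=0$ for $i\notin S$ include a nontrivial linear equation on $\mathbb C^S$. The numbers $\Omega_{ii}^{-1}=(vJ)_i/(\lambda v_i)$, $i\in S$, are unchanged when $v$ is scaled. They therefore range over a constructible set of dimension at most $|S|-1$. For observability, use right eigenvectors. □

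## IV. Competitive Exclusion

**Theorem 1.** Consider (1) under Assumption 1, with all healing rates equal. Suppose that $R^1>1$ and $R^1>R^k$ for $k\ge2$. Then every trajectory in $\mathcal D$ with $y^1(0)\ne0$ converges to the single-virus endemic equilibrium of virus 1. ■

*Proof:* See Appendix. □

Theorem 1 gives one answer to question (i). The viruses may use the resource in entirely different ways. The next section shows that the assumption on the healing rates cannot be dropped.

## V. Coexistence of Viruses

**Theorem 2.** There exist $m_0\in\mathbb N$ and $\delta>1$ with the following property. For every $m\ge m_0$ there is a system (1), for some $q$, that satisfies Assumption 1 and in which

(i) every healing rate is $1$ or $\delta$, and $A^1=\dots=A^m$;

(ii) the reproduction numbers are distinct and exceed $1$;

(iii) all $m$ viruses are present on an orbitally exponentially stable, nonconstant periodic orbit.

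The orbit persists under all sufficiently small changes of the parameters. ■

*Proof:* See Appendix. □

This answers question (ii). The following theorem addresses question (iii).

**Theorem 3.** Let $f(u)=\operatorname{diag}(u)(r+\Gamma u)$, with arbitrary $r\in\mathbb R^d$ and $\Gamma\in\mathbb R^{d\times d}$. Let $\mathcal K\subset(0,\infty)^d$ be a compact domain with smooth boundary, on which $f$ points strictly inward. Let $\epsilon>0$. Then there exist constants $a>0$ and $h\in(0,\epsilon)$, a map

$$g:\mathcal K\to\mathcal K,\qquad g(u)=u+h\big(f(u)+e(u)\big),\qquad \|e\|_{C^1(\mathcal K)}<\epsilon,$$

and a system (1) with $m_0+d$ viruses, satisfying Assumption 1 and Theorem 2(i)–(ii), such that the following holds. The system has an attractor in the interior of $\mathcal D$. On a cross-section of this attractor, $u=a(p^1,\dots,p^d)$ conjugates the return map to the restriction of $g$ to $\bigcap_{n\ge0}g^n(\mathcal K)$. ■

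*Proof:* See Appendix. □

**Remark 1** (Epidemiological Interpretation)**.** Sampled once per oscillation, the first $d$ viruses can behave like mutualists, or like predators and prey, although they only compete for susceptibles. ■

Both theorems start from one self-sustained oscillation. Given positive functions $F^k$ on $\mathbb T$, let $p^k[F]$ and $s[F]$ denote the periodic solution of

$$\dot p^k=\delta^k(sF^k-p^k),\qquad s=1-\textstyle\sum_lp^l. \tag{2}$$

This is the forward equation of an irreducible periodic Markov chain. Its periodic solution is therefore unique, positive, exponentially attracting, and analytic in $F$. A *pattern* is a family of positive polynomials $F^k,\kappa^k$ such that

$$F^k=\kappa^k*p^k[F]\quad\text{for all }k. \tag{3}$$

We call $F^k$ the force and $\kappa^k$ the kernel of virus $k$.

**Proposition 1.** For some $\delta>1$ there is a pattern with viruses $0,1,\dots,m$ such that $\delta^1=1$ and $\delta^k=\delta$ for $k\neq1$. Viruses $0$ and $1$ have constant forces and kernels, and $\hat F^2_1\ne0$. ■

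*Proof:* See Appendix. □

**Remark 2** (Mechanism)**.** A fast-healing virus with a nearly fixed transit time responds to the geometric mean of $s$. A slowly healing virus responds to the arithmetic mean. In our pattern $s$ oscillates with beats. The fast viruses gather in the quiet part of each beat, and this imbalance feeds the oscillation. The pattern need not be stable. We stabilize it with further viruses that act as a feedback controller. ■

## VI. Mitigation Strategies

The strategy of [1, Theorem 8] makes a benign virus dominant over a single malignant one. In one population, dominance at equilibrium means having the larger reproduction number. Against several viruses this is not sufficient.

**Theorem 4.** For every $m\ge m_0$, the system in Theorem 2 can be chosen together with an additional virus, which has its own healing rate and satisfies Assumption 1, such that

(i) the additional virus has a strictly larger reproduction number than all others;

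(ii) the periodic orbit, on which this virus is absent, remains orbitally exponentially stable in the enlarged system. ■

*Proof:* See Appendix. □

**Remark 3** (Virus as vaccine)**.** Released in a small dose near the cycle, the strongest virus dies out and all weaker viruses persist. This answers question (iv) in the negative. The advantage in reproduction number in our example may be small. By Theorem 1, such a failure is impossible when all healing rates are equal. ■

## VII. Conclusions

In a single population with a shared resource, competitive exclusion holds for one healing rate and can fail robustly for two. The failure includes stable coexistence, Lotka–Volterra dynamics of any sign structure, and eradication of the strongest virus. Our construction uses widely separated time scales, and we do not claim that it occurs at realistic parameter values. It does not apply to a resource with one compartment. The smallest possible numbers of viruses and compartments remain open.

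## Appendix

### Proof of Theorem 1

We use a Volterra-type Lyapunov function, as in [7], [18]. Let $\delta$ be the common healing rate, and put

$$f^k=(\beta^k,b^k)/\delta,\qquad I^k=sf^ky^k,\qquad M^k=\begin{bmatrix}-\delta&0\\c^k&A^k\end{bmatrix}.$$

Then $\dot y^k=M^ky^k+\delta e_1I^k$. The row $\ell^k=-f^k(M^k)^{-1}/R^k$ is nonnegative and satisfies $\delta\ell^ke_1=1$. Hence

$$\tfrac{d}{dt}\,\ell^ky^k=I^k\Big(1-\frac1{R^ks}\Big)\le I^k\ln(R^ks).$$

For virus 1, drop the superscript. Let $\bar y=-\delta M^{-1}e_1\gg0$ and $x_i=y_i/\bar y_i$. Using $M\bar y+\delta e_1=0$ and $u-1\ge\ln u$,

$$\bar y_i\tfrac d{dt}\ln y_i=\sum_{j\ne i}M_{ij}\bar y_j\Big(\frac{x_j}{x_i}-1\Big)+\delta 1_{i=1}\Big(\frac I{x_1}-1\Big)\ge\sum_jM_{ij}\bar y_j\ln x_j+\delta1_{i=1}\ln I .$$

Multiply by $\ell_i$ and sum. Since $f\bar y=R^1$, Jensen's inequality gives $\frac d{dt}\sum_i\ell_i\bar y_i\ln y_i\ge\ln(R^1s)$.

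With $\bar s=1/R^1$, define

$$V=\sum_k\ell^ky^k+\frac1\delta\int_{\bar s}^s\ln(R^1u)\,du-(1-\bar s)\sum_i\ell^1_i\bar y_i\ln y^1_i .$$

Because the healing rates are equal, $\sum_kI^k=1-s-\dot s/\delta$. Therefore

$$\dot V\le-(s-\bar s)\ln(s/\bar s)-\sum_{k\ge2}I^k\ln(R^1/R^k).$$

The function $V$ is bounded below. Thus $(s-\bar s)^2$ and each $I^k$, $k\ge2$, are integrable. Since $M^k$ is Hurwitz, $y^k\to0$ for $k\ge2$. Since $\dot s$ is bounded, $s\to\bar s$. Hence $p^1\to1-\bar s$, and $z^1$ converges as well. □

### Proof of Proposition 1

*Part 1 – A limit problem.* For $f$ on $\mathbb T^2$, let $Ef(x)$ be the mean of $f(x_1+t,x_2+t)$ over $t$. Let $f^{\max}(x)$ be the corresponding maximum. For positive $G$ put

$$\sigma[G]=G^{-1}/E(G^{-1}).$$

Parts 1–5 construct positive polynomials on $\mathbb T^2$ with

$$F^k=\kappa^k*(\sigma[G]F^k),\qquad G=\textstyle\sum_kF^k. \tag{4}$$

Call a frequency $j$ *even* or *odd* according to the parity of $j_1+j_2$. Let $f^+$ and $f^-$ be the corresponding parts of $f$. The function $\sigma[G]G$ depends only on $x_1-x_2$, so it is even. We write $\|\cdot\|$ for the $H^6$ norm, $\Phi_n$ for the Fejér kernel, and

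$$\xi_0=\cos x_1+\cos x_2,\qquad \langle\xi_0^2\rangle=1 .$$

Let $W=K(\sin x_1-\sin x_2)$ and $\theta=(x_1-x_2)/2$. Then $(\cosh W)^{\max}=\cosh(2K\sin\theta)$ and $E\xi_0^2=2\cos^2\theta$. In terms of modified Bessel functions, as $K\to\infty$,

$$\langle\xi_0^2(\cosh W)^{\max}\rangle=\frac{I_1(2K)}K\sim\frac{e^{2K}}{\sqrt{4\pi}\,K^{3/2}},\qquad \tfrac12\langle\cosh W\rangle=\tfrac12I_0(K)^2\sim\frac{e^{2K}}{4\pi K}.$$

Fix $K$ so that the first quantity is smaller than the second.

Choose $v$ near $(1/K,-1/K)$ with $|e^{\mathrm ij\cdot v}-1|\ge\text{const}\cdot|j|^{-3}$ for $j\neq0$. Almost every $v$ qualifies. Let $W_v,V_v$ be the mean-zero solutions of

$$\partial_vW_v=\xi_0,\qquad \partial_vV_v=\tfrac12(1-\xi_0^2).$$

Thus $W_v=\sin x_1/v_1+\sin x_2/v_2$. Put $v'=(v_2,v_1)$. Let $M_0$ and $M_1$ be the averages, over the two vectors $v$ and $v'$, of

$$\cosh W_v\qquad\text{and}\qquad V_v\sinh W_v-\tfrac12\xi_0\cosh W_v .$$

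Then $M_0$ is even and $M_1$ is odd. Since $\xi_0\sinh W_v=\partial_v\cosh W_v$, integration by parts gives $\langle M_1\xi_0\rangle=-\frac12\langle M_0\rangle$.

For $\rho>0$ there is a unique smooth function $U_0>M_0$ of $x_1-x_2$ such that $E[1/(U_0-M_0)]=1/\rho$. It satisfies $U_0\le M_0^{\max}+\rho$. By the choice of $K$, if $v$ is close enough to $(1/K,-1/K)$ and $\rho$ is small, then

$$w:=\tfrac12\langle M_0\rangle-\langle U_0\xi_0^2\rangle>0 .$$

This inequality is the source of the oscillation. Fix such $v$ and $\rho$, and put $U=U_0+w$.

The function $M_1+U\xi_0$ is orthogonal to $\xi_0$. It is invariant under $x\mapsto-x$ and under $x_1\leftrightarrow x_2$. Hence

$$M_1+U\xi_0\ \text{ has no component at the frequencies }\pm(1,0),\ \pm(0,1). \tag{5}$$

We call these four frequencies *fundamental*.

*Part 2 – Four viruses that drive the oscillation.* Let $1/\varepsilon$ be a large integer and $\sigma_\varepsilon=1+\varepsilon\xi_0$. Since $|e^{\mathrm i\varepsilon j\cdot v}-1|\ge\varepsilon|e^{\mathrm ij\cdot v}-1|$, the equation

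$$X(x+\varepsilon v)-X(x)=\ln\sigma_\varepsilon(x)-\langle\ln\sigma_\varepsilon\rangle$$

has a smooth mean-zero solution. Solving it costs a factor $1/\varepsilon$ and three derivatives. The function $W_v+\varepsilon(V_v-\xi_0/2)$ solves it up to $O(\varepsilon^3)$ in every Sobolev norm, so it differs from $X$ by $O(\varepsilon^2)$. Consequently, the average of $e^X$ over the four vectors $\pm v,\pm v'$ is $M_0+\varepsilon M_1+O(\varepsilon^2)$.

Let $Tf=f(\cdot-\varepsilon v)$ and $r=e^{-\langle\ln\sigma_\varepsilon\rangle}$. Then $rT(\sigma_\varepsilon f)=e^XT(e^{-X}f)$. To obtain a polynomial kernel, consider

$$F=(1-\gamma)\,r\,\Phi_n*T(\sigma F)+\gamma/\langle e^{-X}\rangle,\qquad 0<\gamma<1. \tag{6}$$

Take $\sigma=\sigma_\varepsilon$ and use the norm $\|e^{-X}f\|$. In this norm $f\mapsto rT(\sigma_\varepsilon f)$ is an isometry. Convolution with $\Phi_n$ has norm at most $1+o(1)$, because small translations have norm close to $1$. For large $n$, therefore, (6) has a unique solution, which is a positive polynomial. As $n\to\infty$ it tends to

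$$\frac{e^X}{\langle e^{-X}\rangle}\,\gamma\sum_{i\ge0}(1-\gamma)^iT^ie^{-X}.$$

By the mean ergodic theorem in $H^6$, this tends to $e^X$ as $\gamma\to0$.

Fix $\gamma$ and $n$ so that the solution is within $\varepsilon^2$ of $e^X$. It depends smoothly on finitely many coefficients of $\sigma$, near those of $\sigma_\varepsilon$. Write the last term of (6) as a constant times $\langle\sigma F\rangle$. Then $F=\kappa*(\sigma F)$ with a positive polynomial $\kappa$.

The four forces $F/4$ define four viruses. Their sum $M[\sigma]$ satisfies

$$M[\sigma_\varepsilon]=M_0+\varepsilon M_1+O(\varepsilon^2). \tag{7}$$

For small $\varepsilon$, each of them has a nonzero coefficient at the frequency $(1,-1)$, because $e^{W_v}$ does.

*Part 3 – One virus that absorbs the even frequencies.* Let $b$ denote the sum of the forces of all other viruses. For even $a$, consider

$$\sigma[a+b]^+-1-\big(\eta(I-E)+E\big)(1-\rho/a)=0. \tag{8}$$

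This holds at $a=U_0-M_0$, $b=M_0+w$, $\eta=0$. The derivative in $a$ at that point is

$$f\mapsto-(I-E)f/U-\rho E(f/a^2).$$

It is invertible: its value determines first $(I-E)f$ and then $Ef$. The implicit function theorem gives a smooth positive solution $a(b,\eta,\rho)$ on a neighborhood that does not depend on $\varepsilon$. At the base point, $\partial_\rho a=E(1/a)/(\rho E(1/a^2))>0$. Shrink the neighborhood so that $\partial_\rho a>0$ throughout.

Applying $E$ to (8) gives $E(1-\rho/a)=0$. Hence $\sigma^+=1+\eta(1-\rho/a)$, that is,

$$(1+\eta)a=(\sigma[a+b]\,a)^++\eta\rho. \tag{9}$$

For now take $\eta=0$ and $G=a(b,0,\rho)+b$. Then $\sigma[G]^+=1$. Since $\sigma[G]G$ is even,

$$\sigma[G]=1-b^-/G^+. \tag{10}$$

*Part 4 – Viruses that absorb the odd frequencies.* Let $\mathcal O$ be the set of odd, non-fundamental frequencies. We seek $\sigma=1+\varepsilon(\xi_0+\xi)$, where $\xi$ has spectrum in $\mathcal O$.

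Let $E_j$ be the projection onto the frequencies $\mathbb Zj$. Then $E_j\xi_0=0$ for $j\in\mathcal O$. Let $w_j=w'|j|^{-3}$, with $w'>0$ chosen so that $\sum_{\mathcal O}w_j\le w/3$. For $\lambda>0$ and $j\in\mathcal O$ with $|j|\le N$, introduce the force

$$F_j=w_je^{\varepsilon X_j},\qquad X_j=(\lambda\partial_v)^{-1}E_j\xi .$$

It satisfies $F_j=(1+\lambda\partial_v)^{-1}E_j(\sigma F_j)=h_j*(\sigma F_j)$. The kernel $h_j$ is a wrapped exponential density in the variable $j\cdot x$, so it has a positive lower bound.

Add two more viruses. One has the constant force $2w/3-\sum_{|j|\le N}w_j$. The other has the force $w/3+\varepsilon\varphi$, where $\varphi$ has only fundamental frequencies. Let $b$ be the sum of $M[\sigma]$ and all forces introduced in this part.

Put $Y\xi=\sum_{|j|\le N}w_jX_j$ and $\|\xi\|_Y=\|\xi\|+\|Y\xi\|$. The operator $Y$ is a bounded skew-adjoint Fourier multiplier. At each frequency, its summands have the same argument. Therefore, for $j\in\mathcal O$ with $|j|\le N$,

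$$w_j\|X_j\|\le\|\xi\|_Y,\qquad \|X_j\|_\infty\le C|j|^{-6}\|X_j\|\le C'|j|^{-3}\|\xi\|_Y,\qquad |\hat\xi_j|\le C_j\lambda\|\xi\|_Y. \tag{11}$$

The constants do not depend on $N$ or $\lambda$.

Work on a fixed ball for the norm $\|\xi\|_Y+\|\varphi\|$. Use the product estimate $\|fg\|\le C(\|f\|_\infty\|g\|+\|g\|_\infty\|f\|)$ together with (11). Since $\sum|j|^{-3}<\infty$, the sum $\sum_jw_j(e^{\varepsilon X_j}-1-\varepsilon X_j)$ is $O(\varepsilon^2)$ in $C^1$, uniformly in $N$ and $\lambda$. By the last bound in (11), so is $M[\sigma]-M[\sigma_\varepsilon]$, once $N$ is large and $\lambda$ is small depending on $\varepsilon$. With (7), this gives

$$b=M_0+w+\varepsilon(M_1+Y\xi+\varphi)+O(\varepsilon^2),\qquad G^+=U+O(\varepsilon).$$

By (10), the requirement $\sigma[G]=1+\varepsilon(\xi_0+\xi)$ becomes the equation

$$U\xi+Y\xi+\varphi=-(M_1+U\xi_0)+O(\varepsilon) \tag{12}$$

between odd functions. The error term is small in $C^1$.

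The left side of (12) has an inverse that is bounded independently of $N$ and $\lambda$. To see this, project onto $\mathcal O$. Since $Y$ is skew-adjoint, the resulting operator is coercive in $L^2$ with constant $\min U$. Since $Y$ commutes with derivatives, induction on the order of differentiation bounds $\|\xi\|$. The equation then bounds $\|Y\xi\|$ and $\|\varphi\|$. For small $\varepsilon$, the contraction principle thus gives a nondegenerate solution of (12) in a fixed ball.

As $N\to\infty$ and $\lambda\to0$, $\xi$ stays bounded in $H^6$, and each $\hat\xi_j$ tends to $0$ by (11). Hence $\|\xi\|_\infty\to0$. By (5) and (12), $\varphi=O(\|\xi\|_\infty+\varepsilon)$.

The force $w/3+\varepsilon\varphi$ satisfies (4) with a kernel whose mean is close to $1$. Its only other coefficients are $\hat\varphi_j/(w/6+\hat\varphi_j)$, at the fundamental frequencies. Fix $\varepsilon,N,\lambda$ so that this kernel is positive.

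The operator $f\mapsto h_j*(\sigma f)$ is compact and positivity improving. By the Krein–Rutman theorem, $F_j$ belongs to a simple eigenvalue. Replace $h_j$ by the positive polynomial $\Phi_n*h_j$. The operators converge in norm. Hence the eigenfunctions, normalized by $\langle\ln F_j\rangle=\ln w_j$, converge in $C^1$ as functions of $\sigma$. The nondegenerate solution of (12) therefore persists for large $n$. Finally, divide each new kernel by its eigenvalue.

All viruses except the one with force $a$ now satisfy (4) with positive polynomial forces and kernels.

*Part 5 – A polynomial kernel for $a$.* Fix a small $\eta>0$. The map

$$a\mapsto(\sigma[a+b]\,a)^+=\Big(\frac a{a+b}\cdot\frac1{E[1/(a+b)]}\Big)^+$$

is increasing, so its derivative $\mathcal T$ at $a(b,\eta,\rho)$ is a positive operator. Let $h=\partial_\rho a>0$. Differentiating (9) gives $(1+\eta)h=\mathcal Th+\eta$. It follows that, for large $n$, the map

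$$a\mapsto\big(\Phi_n*(\sigma[a+b]\,a)^++\eta\rho\big)/(1+\eta)$$

is a contraction near $a(b,\eta,\rho)$ in the norm $\sup|f|/h$, uniformly in $n$. It moves $a(b,\eta,\rho)$ by $o(1)$.

Its fixed point is a positive polynomial and has a positive polynomial kernel, as in Part 2. The fixed point is continuous in $b$. It tends to $a(b,0,\rho)$ as $n\to\infty$ and then $\eta\to0$, uniformly for $b$ in compact sets. Apply Lemma 3 to the coefficients of the other forces, with $P$ given by the coefficients of $\sigma[a(b,0,\rho)+b]F^k$. This solves (4).

*Part 6 – Return to the circle.* Let $x(t)=((n+1)t,nt)$. Give the viruses above the healing rate $\delta$ and the forces $\Lambda F^k(x(t))$. Add a virus with healing rate $1$ and constant force $\Lambda^2$, and label it virus 1.

As $\delta\to\infty$, the periodic solution of (2) converges uniformly to one with $s=(1-p^1)/(1+\Lambda G)$ and $p^k=\Lambda sF^k$ for $k\neq1$. In this limit, put $u=\Lambda(1-p^1)$ and $H=1/(G+\Lambda^{-1})$. Then

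$$\Lambda^2s=uH(x(t)),\qquad \dot u=\Lambda\big(1-u\,(H(x(t))+\Lambda^{-1})\big).$$

As $n\to\infty$, $H(x(t))$ converges weakly to $(EH)(t,0)$. So $u$ converges uniformly to the periodic solution of the averaged scalar equation. As $\Lambda\to\infty$, that solution converges uniformly to $1/E(1/G)$. Taking the limits in this order,

$$\Lambda p^k(t)-(\sigma[G]F^k)(x(t))\to0,$$

uniformly in $t$ and locally uniformly in the coefficients of the forces.

For large $n$, the finitely many frequencies $j$ in use have distinct images $j_1(n+1)+j_2n$. The coefficients of $\Lambda p^k$ at these images tend to those of $\sigma[G]F^k$. Lemma 3 now gives a pattern. Virus 1 gets the constant kernel $\Lambda^2/\langle p^1\rangle$, and the constant force of Part 4 is virus 0. Virus 2 is one of those in Part 2, and the frequency $(1,-1)$ has image $1$. □

### The averaged system

For *rates* $\omega^k_j=\overline{\omega^k_{-j}}$, consider

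$$\tfrac d{dt}\hat F^k_j=\omega^k_j\big(\hat\kappa^k_j\,\hat p^k_j[F]-\hat F^k_j\big). \tag{13}$$

Patterns are equilibria of (13). Given a positive kernel $\kappa$, call the rates *realizable* if $\operatorname{Re}\omega_j>\omega_0>0$ for $j\ne0$ and

$$\sum_j\omega_j\hat\kappa_j\,e^{\mathrm ijt-\omega_ju}>0\qquad\text{for all }t\in\mathbb R,\ u\ge0 .$$

This is an open condition. It holds for $\omega_j=(1+\varrho)\omega_0$, $j\neq0$, with small $\varrho>0$. Indeed, the sum divided by $\omega_0e^{-\omega_0u}$ is then within $O(\varrho)$ of a convex combination of $\kappa(t)$ and $\hat\kappa_0$.

From now on the healing rates are those of Proposition 1, and $F^0=c_0$ is constant. The forces $F^1,\dots,F^m$ have degree at most $N$, means $c_k$, and coefficient vector $x$. The positive data $(c_0,x)$ form a convex open set. With $L^k_j=\delta^k/(\delta^k+\mathrm ij)$, equation (2) reads

$$\hat p^k_j=L^k_j\,\widehat{(sF^k)}_j,\qquad s+\textstyle\sum_kp^k=1. \tag{14}$$

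Call the data *regular* if $\partial\langle s\rangle/\partial c_0\ne0$ and $\hat p^k_j\ne0$ for $k\ge1$, $|j|\le N$. Regular data are an equilibrium of (13) for the kernels $\hat\kappa^k_j=\hat F^k_j/\hat p^k_j$, which need not be positive.

Fix regular nonconstant data, with coefficient vector $x^*$ and susceptible fraction $s^*$. Put $\bar s=\langle s^*\rangle$, and write $\hat s_j$ for the coefficients of $s^*$. The *clamped system* is (13) with the equation for $c_0$ replaced by the constraint $\langle s\rangle=\bar s$. Its linearization has the form $\Omega J$, where $\Omega=\operatorname{diag}(\omega^k_j)$.

The system commutes with shifts of the argument of the forces. We remove this symmetry by keeping $x$ in a hyperplane through $x^*$ that is transverse to the shift orbit. This subtracts a term $\dot\theta\,(F^k)'$ from each equation, where $\dot\theta$ is the speed of the frame. We call the result the *reduced system*.

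Define inputs $v_j$ by adding $v_j\operatorname{Re}(\mathrm i\hat s_je^{\mathrm ijt})$ to $F^0$. Define outputs $y_j=\operatorname{Re}(\overline{\hat s_j}\,\widehat{\Delta s}_j)$, where $\Delta s$ is the linear response of $s$. Using $1\le j\le N$, the linearized reduced system is

$$\dot\zeta=\mathsf A\zeta+\mathsf Bv,\qquad y=\mathsf C\zeta+\mathsf Dv .$$

The matrix $\mathsf A$ is invertible exactly when $0$ is a simple eigenvalue of $\Omega J$.

**Lemma 5.** Suppose that the data are regular and that $\hat s_j\ne0$ for all $j$. Let $H,G,\Gamma,r$ be arbitrary real arrays of compatible sizes. Fix a compact set of pairs $(\zeta,u)$ with $u\in(0,\infty)^n$. One can add $n$ viruses with healing rate $\delta$, positive kernels and large realizable rates, so that the reduced system has an attracting, locally invariant manifold over this set. On it, the dynamics are arbitrarily close to

$$\dot\zeta=\mathsf A\zeta+\mathsf BHu,\qquad \dot u=\operatorname{diag}(u)\,(r+\Gamma u+G\mathsf C\zeta). \tag{15}$$

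Moreover, $c_0>0$, $x=x^*+\tau\zeta$, and the new forces are $cu_l+O(\tau)$. Here $c>0$ is fixed and $\tau$ is arbitrarily small. ■

*Proof: Part 1 – Each new virus is an integrator.* For each new virus choose finitely supported real sequences $(\alpha_j),(\beta_j)$, $j\ge1$. We omit its index $l$. Let $\nu>0$ and $\omega=\bar s/(2\nu)$, and take all its rates equal to $\omega/\tau^2$.

Write $\kappa*p=g*(sF)$, where $\hat g_j=\hat\kappa_jL^0_j$. Set $\hat g_j=\frac\tau2(\nu\alpha_j+\mathrm i\beta_j)$ for $j\ge1$. At $\tau=0$ and $\hat g_0=1/\bar s$, the operator $f\mapsto g*(s^*f)$ is a rank-one projection. We may thus choose $\hat g_0=1/\bar s+O(\tau)$ so that its leading eigenvalue is $\Lambda=1+\tau^2r/\omega$. For small $\tau$, the kernel $\kappa$ is positive.

The eigenfunction is $\phi=1+\tau b_++O(\tau^2)$. There is also $\psi=1+\tau b_-+O(\tau^2)$ with $\langle s^*\psi\,(g*f)\rangle=\Lambda\langle\psi f\rangle$ for all $f$. Here

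$$b_\pm=\operatorname{Re}\sum_{j\ge1}(\nu\alpha_j\pm\mathrm i\beta_j)\,\hat s_je^{\mathrm ijt}.$$

Write $x=x^*+\tau\zeta$ and $F=cu\phi+\tau\rho$, with $\langle s^*\psi\rho\rangle=0$. The new viruses heal at the same rate as virus 0. The clamp therefore subtracts their mean forces from $c_0$, which stays positive if $c$ is small. Consequently

$$s-s^*=\tau\Delta s+O(\tau^2),\qquad\langle s-s^*\rangle=0,\qquad\dot\theta=O(\tau).$$

Here $\Delta s$ is the linear response to $\zeta$ and to the addition of $\sum_l(cu_lb_{+,l}+\rho_l)$ to $F^0$. The equation for $\zeta$ is the linearized one up to $O(\tau)$. The new force obeys

$$\dot F=\omega\tau^{-2}\big[g*(s^*F)-F+g*((s-s^*)F)\big]-\dot\theta F'.$$

Since $s-s^*$ has mean zero, $g*((s-s^*)F)=O(\tau^2)$ and

$$\langle\psi F(s-s^*)\rangle=\tau^2\big\langle\big(cu(b_++b_-)+\rho\big)\Delta s\big\rangle+O(\tau^3).$$

Also $\langle(b_++b_-)\Delta s\rangle=2\nu\sum_j\alpha_jy_j$. Projecting onto $\phi$ and onto its complement gives

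$$\dot u=u\Big(r+\sum_j\alpha_jy_j\Big)+\frac{\omega}{c\bar s}\langle\rho\,\Delta s\rangle+O(\tau),\qquad\tau^2\dot\rho=-\omega\rho+O(\tau).$$

By Lemma 2(ii), there is an attracting manifold on which $\rho=O(\tau)$. Take $\nu$ small and then $\tau$ small. The dynamics on the manifold approach the linearized system connected to

$$\dot u_l=u_l\Big(r_l+\sum_j\alpha_{lj}y_j\Big),\qquad v_j=c\sum_l\beta_{lj}u_l. \tag{16}$$

Inputs and outputs with $j>N$ are allowed in (16). A small change of the new rates makes them realizable.

*Part 2 – Arbitrary coupling.* Using only $j\le N$ in (16) gives (15), with $G\mathsf DH$ in place of $\Gamma$. We correct this matrix through high frequencies.

Let $h_j=\operatorname{Re}(\hat s_je^{\mathrm ijt})/|\hat s_j|$. The input $v_j=j/|\hat s_j|$ adds $\dot h_j$ to $F^0$. In the linearization of (2), subtract $\delta s^*h_j$ from $\Delta p^0$. What remains solves a fixed stable periodic system, forced by $h_j$ times a fixed smooth function. It tends to zero uniformly as $j\to\infty$, by the Riemann–Lebesgue lemma. Hence

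$$\Delta s=-\delta s^*h_j+o(1),\qquad\Delta p^k=o(1)\quad(k\ge1),$$

and the correction due to the clamp is $o(1)$. It follows that $y_j/|\hat s_j|\to-\delta\bar s/2$. The effect of this input on $\dot\zeta$ tends to zero. So does its effect on $y_{j'}/|\hat s_{j'}|$ when $|j-j'|\to\infty$. Conversely, the effect of $\zeta$ and of the fixed inputs on $y_j/|\hat s_j|$ tends to zero.

Assign the frequency $j_l=2^lj_*$ to virus $l$, with $j_*$ large, and put $c\beta_{lj_l}=j_l/|\hat s_{j_l}|$. Then $-2y_{j_l}/(\delta\bar s|\hat s_{j_l}|)=u_l+o(1)$. The coefficients $\alpha_{l'j_l}$ can therefore add any prescribed matrix to $G\mathsf DH$, up to $o(1)$. □

**Lemma 6.** For large $N$ there is a regular pattern with $\partial\langle s\rangle/\partial c_0<0$ and $\hat s_j\ne0$ for all $j$. It has realizable rates for which $\mathsf A$ is invertible and $(\mathsf A,\mathsf B,\mathsf C)$ is controllable and observable. ■

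*Proof:* At constant data, put $Q_j=1+\sum_lc_lL^l_j$ and $T^k_j=-\bar sL^k_j/Q_j\ne0$. By (14), to first order in the nonconstant coefficients,

$$\hat s_j=\textstyle\sum_kT^k_j\hat F^k_j\qquad(j\neq0).$$

*Part 1 – Coefficients that do not vanish identically.* Let $\hat F^k_1=\chi$ and its conjugate be the only nonconstant coefficients. Let $a_j$ be the coefficient of $\chi^j$ in the expansion of $\hat s_j$. By (14), $Q_ja_j=-L^k_ja_{j-1}$ and $a_0>0$. So $a_j\ne0$ for all $j\geq1$.

The corresponding coefficient of $\widehat{(sF^l)}_j$ is $c_la_j$ for $l\ne k$, and $-a_j(Q_j-c_kL_j^k)/L^k_j$ for $l=k$. Both are nonzero. Thus no $\hat s_j$ or $\hat p^l_j$ vanishes identically on such data.

*Part 2 – An open set of patterns.* Start from Proposition 1, where $F^1$ is constant. Let $G$ be the total force of the fast viruses. Let $\pi$ and $-\pi_1$ be the derivatives, with respect to $c_0$, of their total infection level and of $p^1$. Then

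$$\dot\pi=\delta\big(s-(1+G)\pi+G\pi_1\big),\qquad\dot\pi_1=F^1\pi-(1+F^1)\pi_1 .$$

This system is stable and cooperative with positive forcing, so $\pi_1>0$. Since $\langle p^1\rangle=F^1\langle s\rangle$, we obtain $\partial\langle s\rangle/\partial c_0<0$. The inequality persists nearby.

Let $Z$ be the set of indices with $\hat p^k_j=0$, and suppose that it is nonempty. As in Lemma 3, after a small change of the kernels, $x_Z$ is an analytic function of the remaining data. Each nearby value of those data gives a pattern.

If $\hat p_Z$ vanished on this whole family, then so would $x_Z$. By analyticity, $\hat p_Z$ would then vanish on all data with $x_Z=0$. This contradicts Part 1, because $(2,1)\notin Z$. So a small change makes $Z$ smaller. Repeating the argument gives a regular pattern, and all nearby data are then patterns too.

*Part 3 – Zero is generically simple.* The coefficient of $\lambda$ in $\det(\lambda I-\Omega J)$ is a polynomial in $\Omega$ and a quotient of analytic functions of the data. It suffices to show that it is nonzero for one choice of regular data and rates. The kernels need not be positive for this purpose.

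First take $m=1$, real positive rates, and $F^1=c_1+2\chi\cos t$. The modes $|j|\ge2$ have zero kernel coefficients and contribute the eigenvalues $-\omega^1_j$. Up to nonzero factors, the rest of $\mathsf A$ is the Jacobian in $(c_1,\chi)$ of

$$\frac{\hat p^1_0}{c_1}=\bar s+\frac{2\chi^2\operatorname{Re}T^1_1}{c_1}+O(\chi^4),\qquad\Big|\frac{\hat p^1_1}{L^1_1\chi}\Big|=|\bar s+c_1T^1_1|+O(\chi^2).$$

Its determinant is $-4\chi c_1^{-1}\operatorname{Re}T^1_1\cdot\partial_{c_1}|\bar s+c_1T^1_1|+O(\chi^3)$. As $c_1\to0$, both $\operatorname{Re}T_1^1$ and the derivative tend to $-\bar s\operatorname{Re}\big(L^1_1/(1+c_0L^0_1)\big)$. This is negative, since numerator and denominator have arguments in $(-\pi/2,0)$. Thus $\mathsf A$ is invertible for small $c_1$ and then small $\chi$. By Part 1 we may also assume the hypotheses of Lemma 5.

Now add $m-1$ viruses by Lemma 5, with $H=G=0$, $\Gamma=-I$ and $r=\mathbf 1$. Take $N$ larger than their frequencies, and then take $\tau$ small. The enlarged reduced system has a nondegenerate equilibrium, and its data are regular. It rotates at some speed $\dot\theta$. The rotation term is absorbed by replacing $\omega_j$ with $\omega_j+\mathrm ij\dot\theta$ and $\hat\kappa_j$ with $\omega_j\hat\kappa_j/(\omega_j+\mathrm ij\dot\theta)$. This is the required example.

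*Part 4 – Reachability.* Treat the $\hat F^k_j$ as independent complex coordinates. Near constant data, and up to factors $\hat\kappa^k_jL^k_j$, the following edges have these leading coefficients:

- input $j\to(k,j)$: $\ \tfrac{\mathrm i}2c_kT^0_j\hat s_j$;
- $(k,j)\to$ output $j$: $\ \tfrac12T^k_j\hat s_{-j}$;
- $(k,1)\to(k,0)$: $\ \hat s_{-1}+T^k_1\hat F^k_{-1}$;
- $(k,0)\to(k,1)$: $\ \hat s_1\big(Q_1-c_k(L^k_1-L^0_1)\big)/Q_1$.

None of them vanishes identically. For the third we use $m\ge2$. The edges for $(k,-j)$ are the conjugates. For generic data, therefore, every index is reachable from the input and reaches the output.

By analyticity and Baire's theorem, the open set of Part 2 contains data with all these generic properties and with every $\hat s_j\neq0$. The realizable rates form a nonempty open subset of a real form of the space of complex rates. No proper algebraic set contains such a subset. Part 3 and Lemma 4 now give the required rates. □

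### Proof of Theorems 2 and 3

*Part 1 – Feedback.* Take the pattern and rates of Lemma 6. Choose $H',G'$ so that $\mathsf A+\mathsf BH'$ and $\mathsf A-G'\mathsf C$ are Hurwitz. Put

$$\Gamma'=\mathsf A+\mathsf BH'-G'\mathsf C,\qquad\zeta^0=-\mathsf A^{-1}\mathsf BH'\mathbf 1,\qquad r'=-\Gamma'\mathbf 1-G'\mathsf C\zeta^0 .$$

Consider the following instance of (15):

$$\dot\zeta=\mathsf A\zeta+\mathsf BH'u',\qquad\dot u'=\operatorname{diag}(u')(r'+\Gamma'u'+G'\mathsf C\zeta),\qquad\dot u=\gamma f(u). \tag{17}$$

The first two equations have the equilibrium $(\zeta^0,\mathbf 1)$. Their linearization is the closed loop of an observer-based controller, so it is Hurwitz. Let $m_0$ be the number of viruses in the pattern plus $\dim u'$.

Let $\omega_*>0$ be smaller than all $\omega^k_0$. Fix $\gamma>0$ so small that $\ell$ times the rates of $\gamma f$ is below both $\omega_*$ and the decay rate of the closed loop. Then Lemma 2(i) applies to the manifold $\{(\zeta^0,\mathbf 1)\}\times\mathcal K$.

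By Lemma 5, a reduced system with $m_0+d$ viruses has a corresponding attracting manifold. The dynamics on it are arbitrarily close to $\dot u=\gamma f(u)$.

*Part 2 – Releasing the clamp.* In (13), virus 0 obeys $\dot c_0=\omega^0_0c_0(\langle s\rangle/\bar s-1)$. We have $c_0>0$ and $\partial\langle s\rangle/\partial c_0<0$. For large $\omega^0_0$, Lemma 2 transfers the manifold to (13) modulo shifts.

*Part 3 – Undoing the averaging.* For $\mu>0$, consider the autonomous system

$$\dot p^k=\delta^k\Big(s\sum_j\chi^k_j-p^k\Big),\qquad\dot\chi^k_j=\mathrm ij\chi^k_j+\mu\omega^k_j\big(\hat\kappa^k_jp^k-\chi^k_j\big), \tag{18}$$

where $\chi^k_{-j}=\overline{\chi^k_j}$. Use the hyperplane that removes the shifts as a cross-section.

At $\mu=0$ the return map fixes $\chi$ and contracts $p$ to the periodic solution of (2). This manifold of fixed points persists by Lemma 2(i). On the persisting manifold, the return map is

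$$\chi\mapsto\chi+2\pi\mu\,\bar f(\chi)+O(\mu^2),$$

where $\bar f$ is the vector field (13) modulo shifts. Its $\lfloor1/\mu\rfloor$th iterate converges to the time-$2\pi$ map of $\bar f$. Hence the manifold of Part 2 persists for that iterate. By local uniqueness, it is invariant under the return map itself.

On this manifold the return map is $u\mapsto u+h(f(u)+e(u))$, with $h=2\pi\mu\gamma$ and $e$ as small as desired. By Lemma 5, the infection levels of the last $d$ viruses on the section equal a common constant times $u$, up to an arbitrarily small error. After scaling, we may use them as the coordinates $u$. We relabel these viruses $1,\dots,d$.

*Part 4 – The resource network.* In (18), the map from $p^k$ to the force $\sum_j\chi_j^k$ has impulse response

$$K^k(t)=\mu\sum_j\omega^k_j\hat\kappa^k_j\,e^{(\mathrm ij-\mu\omega^k_j)t}.$$

The rates are realizable, so Lemma 1 applies to $\delta^ke^{\mu\omega_*t}K^k(t)$. Thus $\delta^kK^k(t)=b^ke^{A^kt}c^k$, where $b^k,c^k\ge0$ and $A^k$ is Metzler with column sums at most $-\mu\omega_*$. Take the direct sum of these matrices as the common matrix $A$. Extend $b^k,c^k$ by zeros, and put $\beta^k=0$.

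Discard the modes of (18) with $\hat\kappa^k_j=0$, which simply decay. By the Kalman decomposition, system (1) then consists of (18) and two groups of linear variables. The uncontrollable ones decay autonomously. The unobservable ones do not act on (18). Both groups contract at rate at least $\mu\omega_*$, which dominates the tangential rates by the choice of $\gamma$. Hence the manifold lifts to a normally attracting manifold of the return map of (1).

By Lemma 2(i), this manifold survives small parameter changes. We use such a change to make every layer irreducible and the $R^k$ distinct. Up to this change, $R^k=\int_0^\infty K^k=\hat\kappa^k_0+O(\mu)$. For the viruses of the pattern, $\hat\kappa_0^k=\langle F^k\rangle/\langle s^*F^k\rangle>1$. For the added ones, $\hat\kappa^k_0=1/\bar s+O(\tau)$. So all $R^k>1$.

Since $f$ points inward, $g$ maps $\mathcal K$ into its interior when $e$ and $h$ are small. The orbits over $\bigcap_ng^n(\mathcal K)$ therefore form an attractor. These orbits are complete and bounded, and on them $s>0$ and all $p^k>0$. Hence $z^k(t)=\int_0^\infty e^{At'}c^kp^k(t-t')\,dt'\gg0$, and the attractor lies in the interior of $\mathcal D$. This proves Theorem 3.

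For Theorem 2, take $d=m-m_0$ and $f_l(u)=u_l(1-u_l)$, with $\mathcal K$ a small ball around $\mathbf 1$. If $d=0$, omit $u$. The return map then has an exponentially stable fixed point. Along its orbit $s$ is close to the nonconstant function $s^*$. □

### Proof of Theorem 4

Take the pattern of Lemma 6, and put $s_g=\exp\langle\ln s^*\rangle$. Equation (2) gives $\langle s^*F^k/p^k\rangle=1$. By Jensen's inequality and (3),

$$\langle\ln p^k\rangle\ge\ln s_g+\langle\ln F^k\rangle,\qquad\langle\ln F^k\rangle\ge\ln\hat\kappa^k_0+\langle\ln p^k\rangle .$$

Equality in the second would make $p^k$, $F^k$ and $s^*$ constant. Hence $\hat\kappa^k_0s_g<1$ for all $k$, including $\hat\kappa_0^0=1/\bar s$. Choose $R$ with $\max_k\hat\kappa^k_0<R<1/s_g$. For small $\tau$ and $\mu$, all viruses in Theorem 2 have $R^k<R$.

Let $a>0$ with $a/2\pi$ irrational. Every mean-zero polynomial has the form $X(t)-X(t-a)$, and $\langle\ln(Rs^*)\rangle<0$. So there is a polynomial $X$ with $X(t)-X(t-a)>\ln(Rs^*(t))$. The function $\phi=e^X$ then satisfies

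$$Rs^*(t)\,\phi(t-a)<\phi(t).$$

With $\lambda=(n+1)/a$, define the additional virus by

$$\dot p=\lambda(Rs\,z_n-p),\qquad\dot z_1=\lambda(p-z_1),\qquad\dot z_i=\lambda(z_{i-1}-z_i),\quad2\le i\le n. \tag{19}$$

Its reproduction number is $R$. Replace $Rsz_n$ in (19) by $\phi$, and consider the positive periodic solution. As $n\to\infty$, $z_n(t)\to\phi(t-a)$ uniformly. For large $n$, therefore, $Rs^*z_n<\phi$.

This solution is a positive periodic supersolution of (19) with $s=s^*$, and it is strict in the first equation. The system is cooperative and irreducible, so its monodromy matrix has spectral radius below $1$.

Fix $n$. In Theorem 2, the period can be made arbitrarily close to $2\pi$ and $s$ arbitrarily close to $s^*$. The spectral radius then remains below $1$. The linearization of the enlarged system at the periodic orbit is block triangular, so the orbit remains exponentially stable.

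Finally, include the chain (19) in the common matrix $A$ before the last perturbation in Part 4 above. Choose that perturbation to add a small decay and to make the new layer irreducible as well. Assumption 1 then holds, and all strict inequalities persist. □
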